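\documentclass[11pt,leqno]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\bphi}{{\boldsymbol\varphi}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\br}{{\boldsymbol r}}
\newcommand{\bm}{{\boldsymbol m}}
\newcommand{\p}{\mathsf p}
\newcommand{\q}{\mathsf q}
\newcommand{\ds}{\mathsf d}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\Gb}{\overline{\Gamma_D}}

\title{\scshape The attainable spectra of a light elastic structure:\\ A multi-phase-field analysis}
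\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to leading order, all spectra that a light elastic structure can have in the multi-phase-field model of Garcke, H\"uttl and Knopf. The largest possible eigenfrequencies grow like the logarithm of the contrast between solid and void. The sharp constants come from an eikonal problem and are constant on blocks of $d(d+1)/2$ indices. For isotropic materials they are given by optimal covering radii of the design domain. We deduce the limit of the eigenvalue optimization problem for any continuous cost of the rescaled eigenvalues. Designs without intermediate phases are also discussed.
\end{abstract}

\section{Introduction}

A common way to protect a structure against resonance is to distribute its material so that some eigenfrequencies become large or avoid a given range. Before solving such a design problem, one would like to know which spectra are available at all.

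We study this for the model of Garcke, H\"uttl and Knopf \cite{GHK}. A phase-field $\bphi=(\varphi_1,\dots,\varphi_N)$ gives the local fractions of $N-1$ solids and of void in a domain $\Omega\subset\R^d$. The eigenvalues $\lambda_k^\bphi$ are those of
\begin{equation}\label{EWP}
\left\{\begin{aligned}
-\nabla\cdot[\C(\bphi)\E(\bu)]&=\lambda\rho(\bphi)\bu&&\text{in }\Omega,\\
\bu&=0&&\text{on }\Gamma_D,\\
[\C(\bphi)\E(\bu)]\boldsymbol n&=0&&\text{on }\partial\Omega\setminus\Gamma_D,
\end{aligned}\right.
\end{equation}
where $\E$ is the symmetrized gradient. The material laws proposed in \cite{GHK} are
\begin{equation}\label{LAW}
\C(\bphi)=\sum_{i<N}\varphi_i\C_i+\eps^2\varphi_N\C_N,\qquad
\rho(\bphi)=\sum_{i<N}\varphi_i\varrho_i+\eps^2\varphi_N\varrho_N .
\end{equation}
That paper proves existence of minimizers and optimality conditions for $\Psi(\lambda^\bphi_{i_1},\dots,\lambda^\bphi_{i_l})+\gamma E^\eps(\bphi)$, where $\Psi$ is a general cost and $E^\eps$ is the Ginzburg--Landau energy. It does not discuss the set on which $\Psi$ is evaluated.

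In \eqref{LAW}, the same factor $\eps^2$ multiplies the stiffness and the density of the void. The void is therefore an elastic body with frequencies of order one, and the solid has to carry it. This leads to our question: \emph{which spectra can the model produce when $\eps$ is small, and how large can $\lambda_k^\bphi$ be?}

Let $s$ be the volume fraction of the solids, and put
\begin{equation}\label{LD}
L=\frac12\log\frac{s}{\eps^2},\qquad d_*=\frac{d(d+1)}2 .
\end{equation}
We consider light structures, for which $L\to\infty$ and $sL\to0$. We prove that a non-decreasing sequence $\omega_k\ge0$ is a limit of rescaled spectra $\big((\lambda_k^\bphi)^{1/2}/L\big)_k$ if and only if, for some $n\ge0$,
\begin{equation}\label{SET}
\omega_k=0\quad\text{for }k\le nd_*,\qquad \omega_k\le 1/T_n\quad\text{for all }k .
\end{equation}
Here $n$ counts heavy, almost floating pieces of the structure. The numbers $T_0\ge T_1\ge\dots$ are defined by an eikonal problem, whose Hamiltonian involves complex wave vectors and need not be convex. The result holds for every bounded Lipschitz domain and any number of anisotropic materials.

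For isotropic materials, $T_n=R_n/c$. Here $R_n$ is the least radius such that every point of $\Omega$ lies within inner distance $R_n$ of $\Gamma_D$ or of one of $n$ freely chosen centers. Without a volume constraint, we obtain
\begin{equation}\label{MAX}
\sup_\bphi\lambda_k^\bphi\sim\frac{c^2|\log\eps|^2}{R_n^2}\quad\text{as }\eps\to0,\qquad n=\Big\lfloor\frac{k-1}{d_*}\Big\rfloor .
\end{equation}
For one solid in three dimensions, $c$ is the shear wave speed exactly when the Poisson ratio is at least $-1/8$. Otherwise it is smaller. For the clamped unit disk, $1/R_n$ equals $1$ for $k=1,2,3$ and equals $2$ for $k=4,\dots,9$. Maximizing $\lambda_4$ there forces $\lambda_1,\lambda_2,\lambda_3$ to zero.

The closest earlier results that we know concern scalar problems. Turner \cite{Turner} found the lightest rod that carries a tip mass at a prescribed fundamental frequency. Its mass grows exponentially with the frequency, which is the one-dimensional prototype of \eqref{MAX}. For $-\nabla\cdot(a\nabla u)=\lambda au$, Colbois, El Soufi and Savo \cite{CES} proved $\lambda_k\le Ck^{2/d}\|a\|_{d/(d-2)}/\|a\|_1$. In terms of the contrast of $a$, this is a power bound. They also produced large eigenvalues from semiclassical weights, and their Gaussian examples grow like the first power of the logarithm of the contrast. Remark~\ref{NEU} gives the exact rate and constant for this problem. Bucur, Martinet and Oudet \cite{BMO} maximize these eigenvalues at fixed mass, with no lower bound on $a$.

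Several related phenomena are well known. Low modes generated by a fixed family of heavy, stiff inclusions are analyzed in \cite{CJW,WCJ}. Prescribing eigenvalues by weakly coupled resonators goes back to Colin de Verdi\`ere \cite{CdV}. Modes localized in the void are a familiar numerical difficulty, usually avoided by changing \eqref{LAW}; see \cite{Pedersen,GHKK}. Our proofs use large deviation rate functions \cite{DZ}, their connection with viscosity solutions \cite{EI}, state constraints \cite{Soner}, inf-convolution \cite{BCD}, and the localization of quadratic forms used in semiclassical analysis \cite{Simon}.

Section~2 fixes the setting, and Section~3 evaluates $T_n$ for isotropic materials. Section~4 shows that \eqref{SET} is necessary, and Section~5 shows that it is sufficient. Section~6 draws the consequences for optimization. Section~7 proves the analogue of \eqref{MAX} for designs made of pure solid and pure void.

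\section{Formulation of the problem}

\subsection{The design domain}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain. Let $\Gamma_D\subset\partial\Omega$ be non-empty and relatively open. We write $H^1_D$ for the fields in $H^1(\Omega;\R^d)$ that vanish on $\Gamma_D$. The rigid motions, that is, the affine fields $\br$ with $\E(\br)=0$, form a space of dimension $d_*$. For compact $A\subset\Ob$, let $\ds_A(x)$ be the length of a shortest path in $\Ob$ from $x$ to $A$.

We use the following standard facts. They hold for $x,y\in\Ob$ and small $r>0$, with constants depending only on $\Omega$.
\begin{itemize}
\item[(G1)] We have $|x-y|\le\ds_{\{y\}}(x)\le K_0|x-y|$ and $|\Omega\cap B_r(x)|\ge cr^d$. If $x\in\partial\Omega$, then $|B_r(x)\setminus\Omega|\ge cr^d$.
\item[(G2)] For $\bu\in H^1(\Omega;\R^d)$ there is a rigid motion $\br$ with
\[
\int_{\Omega\cap B_r(x)}|\bu-\br|^2\le Cr^2\int_{\Omega\cap B_{K_0r}(x)}|\E(\bu)|^2 .
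\]
\item[(G3)] There are diffeomorphisms $\Phi$ of $\R^d$, arbitrarily $C^1$-close to the identity, with $\Phi(\Ob)\subset\Omega$.
\end{itemize}
For (G3), see \cite{HMT}. Fact (G2) is the Korn--Poincar\'e inequality on an intermediate domain that is star-shaped with respect to a ball of radius comparable to $r$. Its constant is uniform for such domains \cite{KO}. We also use that the $L^2$-norm of an affine function on a ball is controlled by its norm on any subset occupying a fixed fraction of the ball.

A \emph{cut-off at $(x,\delta)$} is a function $\chi\in C_c^\infty(B_{2\delta}(x);[0,1])$ that equals $1$ on $B_\delta(x)$. Its \emph{shell} is the compact set $K=\Ob\cap\overline{B_{2\delta}(x)}\setminus B_\delta(x)$.

\subsection{The phase-field and the Ginzburg--Landau energy}

Let $N\ge2$ and $G=\{v\in[0,1]^N:\sum_iv_i=1\}$. We set
\[
\mathcal G=H^1(\Omega;G),\qquad \mathcal G^\bm=\Big\{\bphi\in\mathcal G:\fint_\Omega\bphi=\bm\Big\},\qquad
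E^\eps(\bphi)=\int_\Omega\frac\eps2|\nabla\bphi|^2+\frac1\eps\psi(\bphi).
\]
The potential $\psi\ge0$ is Lipschitz on $G$ and vanishes at the vertices. We do not prescribe any solid or void regions.

\begin{Def}[Light structures]
A sequence of parameters $(\eps,\bm)\in(0,1)\times G$ is called \emph{light} if, with $s=1-m_N$ and $L$ as in \eqref{LD},
\[
L\to\infty,\qquad sL\to0,\qquad \liminf m_i/s>0\quad\text{for all }i<N.
\]
\end{Def}

The index of such sequences is suppressed throughout.

\subsection{The materials and the eigenvalues}

A \emph{material} is a pair $\p=(\A,\varrho)$, where $\A$ is a symmetric positive semi-definite operator on symmetric matrices and $\varrho>0$. It is \emph{definite} if $\A$ is positive definite. The materials $\p_i=(\C_i,\varrho_i)$, $i=1,\dots,N$, are fixed and definite. We write $\A[\mathcal B]=\A\mathcal B:\overline{\mathcal B}$, also for complex symmetric $\mathcal B$. For a weight $a\ge0$ and $\tau>0$, put
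\[
Q^\p_\tau[a](\bu)=\int_\Omega a\big(\A[\E(\bu)]-\tau^2\varrho|\bu|^2\big),\qquad
Q^\bphi_\tau=\sum_{i<N}Q_\tau^{\p_i}[\varphi_i]+Q_\tau^{\p_N}[\eps^2\varphi_N].
\]
The form $Q^\p_\tau[a]$ is linear in $\p$ and in $a$. Its value at a complex field is the sum of its values at the real and imaginary parts.

For measurable $\bphi:\Omega\to G$, problem \eqref{EWP} has eigenvalues $0<\lambda_1^\bphi\le\lambda_2^\bphi\le\dots$. By the Courant--Fischer principle, $\lambda_k^\bphi\ge\tau^2$ if $Q_\tau^\bphi\ge0$ on a subspace of $H^1_D$ of codimension less than $k$. Likewise, $\lambda_k^\bphi<\tau^2$ if $Q^\bphi_\tau$ is negative definite on a subspace of dimension $k$.

\subsection{The eikonal problem}

Let $\M$ be a compact convex set of materials that contains a definite one. Except in Section~7, we take the set of solid mixtures $\M=\operatorname{conv}\{\p_1,\dots,\p_{N-1}\}$. With $y\odot z=\frac12(y\otimes z+z\otimes y)$, define for $\xi\in\R^d$
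\begin{equation}\label{HAM}
H_\p(\xi)^2=\inf\Big\{\frac{\A[(\xi+\ii\eta)\odot z]}{\varrho}:\ \eta\in\R^d,\ z\in\R^d+\ii\R^d,\ |z|=1\Big\},\qquad H=\sup_{\p\in\M}H_\p .
\end{equation}
The function $H$ is Lipschitz and positively homogeneous of degree one. It is comparable to $|\xi|$, because $|y\odot z|^2=\frac12(|y|^2|z|^2+|\bar y\cdot z|^2)$.

We extend functions on a compact set by $+\infty$ and denote the Fr\'echet subdifferential by $\partial^-$. Thus $\xi\in\partial^-h(x)$ if and only if $h-\phi$ has a local minimum at $x$ for some $\phi\in C^1(\R^d)$ with $\nabla\phi(x)=\xi$. The minimum may be taken strict, and $\partial^-h(x)$ is closed \cite{BCD}.

\begin{Def}[Travel times and the limit set]
For closed $S\subset\Ob$, let $\mathcal A(S)$ be the set of bounded lower semi-continuous functions $h:\Ob\to[0,\infty)$ with
\[
H(\xi)\ge1\qquad\text{for all }x\in\Ob\setminus S\text{ and }\xi\in\partial^-h(x).
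\]
We put
\[
T(S)=\inf_{h\in\mathcal A(S)}\sup_{\Ob}h,\qquad T_n=\inf\{T(\Gb\cup P):P\subset\Ob,\ \#P\le n\}.
\]
Finally, $\mathcal S$ is the set of non-decreasing sequences $(\omega_k)_{k\in\N}$ in $[0,\infty)$ that satisfy \eqref{SET} for some $n\in\N_0$.
\end{Def}

\section{Analysis of the eikonal problem}

\begin{Lem}[Travel times and covering radii]\label{COV}
If $H(\xi)=c|\xi|$, then $T_n=R_n/c$, where
\[
R_n=\inf_{\#P\le n}\ \max_{\Ob}\ \ds_{\Gb\cup P}.
\]
For every $H$ as in \eqref{HAM}, we have $0<T_n<\infty$.
\end{Lem}

\begin{proof}
We may take $c=1$. Let $S\ne\emptyset$ be closed. Along a shortest path from $x\notin S$ to $S$, the function $\ds_S$ decreases at unit rate. Hence its subgradients at $x$ have length at least $1$, and $\ds_S\in\mathcal A(S)$.

Conversely, let $h\in\mathcal A(S)$ and $\beta>0$. There is $g\in C^1(\R^d)$ with $|g-\ds_S|\le\beta$ and $|\nabla g|<1$ on $\Ob$. To obtain it, translate $\ds_S$ in each boundary chart, mollify, glue by a partition of unity, and multiply by a factor slightly below $1$. The minimum of $h-g$ on $\Ob$ can only be attained on $S$. Thus $h\ge\ds_S-2\beta$, and $T(S)=\max\ds_S$. The last assertion follows because $T(S)$ is non-increasing in $H$.
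\end{proof}

\begin{Lem}[The speed of an isotropic material]\label{ISO}
Let $\A[\mathcal B]=2\mu|\mathcal B|^2+\ell|\operatorname{tr}\mathcal B|^2$ with $\mu>0$ and $2\mu+d\ell>0$. Then $H_\p(\xi)=c|\xi|$, where $\varrho c^2=\mu$ if $\ell\ge-\mu/5$. If $\ell<-\mu/5$, then
\[
\varrho c^2=\frac{8\mu\,p\,(q-p)}{(p+q)^2}<\mu,\qquad p=\sqrt{-\ell},\quad q=\sqrt{2\mu+\ell}.
\]
\end{Lem}

\begin{proof}
Let $|\xi|=|z|=1$, $y=\xi+\ii\eta$ and $\sigma=|y|^2\ge1$. Then
\[
\A[y\odot z]=\mu\sigma+\mu|\bar y\cdot z|^2+\ell|y\cdot z|^2 .
\]
The choice $\eta=0$, $z\perp\xi$ gives $\varrho c^2\le\mu$. This settles the case $\ell\ge0$.

Let $\ell<0$, and note that $q^2>\mu>p^2$. The minimum over $z$ is the smaller root $f$ of
\[
(\mu\sigma-f)(q^2\sigma-f)=\mu p^2\big(\sigma^2-|y\cdot y|^2\big)=4\mu p^2\big(|\eta|^2-(\xi\cdot\eta)^2\big).
\]
For fixed $\sigma$, this root is least when $\eta\perp\xi$. Hence $\varrho c^2$ is the largest $f\le\mu$ such that
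\[
F(f,\sigma):=(\mu\sigma-f)(q^2\sigma-f)-4\mu p^2(\sigma-1)\ge0\qquad\text{for all }\sigma\ge1 .
\]
Since $F(\mu,\sigma)=\mu(\sigma-1)(q^2\sigma-\mu-4p^2)$, the value $f=\mu$ qualifies exactly when $\mu+5\ell\ge0$. Otherwise $q<3p$. For the value $f_*$ in the statement, we use $2\mu=p^2+q^2$ to find
\[
\mu-f_*=\mu\frac{(3p-q)^2}{(p+q)^2},\qquad F(f_*,\sigma)=\mu q^2(\sigma-\sigma_*)^2,\qquad
\sigma_*=1+\frac{(3p-q)(2p^2-pq+q^2)}{q(p+q)^2}.
\]
As $\sigma_*>1$ and $F$ is strictly decreasing in $f\le\mu$, we conclude that $\varrho c^2=f_*$.
\end{proof}

\begin{Rem}
(a) If all solids are isotropic, then $H=c|\cdot|$, where $c$ is the largest speed of a mixture. If $\ell_i\ge-\mu_i/5$ for all $i<N$, then $c=\max_{i<N}(\mu_i/\varrho_i)^{1/2}$. For $d=3$, the threshold is the Poisson ratio $\ell/(2\ell+2\mu)=-1/8$.

(b) For the clamped unit disk, $R_0=1$. For $n\ge1$ we have $1/R_n=1+1/r_n$, where $r_n$ is the least radius of $n$ equal disks covering the unit disk. The first values are $r_1=r_2=1$ and $r_3=\sqrt3/2$.

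(c) Consider one planar solid with $\varrho=1$ and $\A[\mathcal B]=|\mathcal B_{11}|^2+|\mathcal B_{22}|^2+4\mu|\mathcal B_{12}|^2$, where $0<\mu<1/4$. Then $H(e_1),H(e_2)\le\sqrt\mu$, while $H(e_1+e_2)\ge1$. So $H$ is not convex. This is why $T_n$ is defined through supersolutions instead of a metric.
\end{Rem}

\section{Upper bounds for the eigenvalues}

The following result needs no regularity of $\bphi$ and no smallness of $s$.

\begin{Thm}[Restrictions on the spectrum]\label{UP}
Consider sequences $\eps>0$ and $s\in(0,1]$ with $L\to\infty$, and measurable $\bphi:\Omega\to G$ with $\fint_\Omega(1-\varphi_N)\le s$. Then there are a subsequence and $n\in\N_0\cup\{\infty\}$ such that:
\begin{itemize}
\item[(a)] $\lambda_k^\bphi\to0$ for all $k\le nd_*$;
\item[(b)] if $n<\infty$, then $\limsup\,(\lambda_k^\bphi)^{1/2}/L\le1/T_n$ for all $k\in\N$.
\end{itemize}
\end{Thm}

To prove it, we record the amount of material on a logarithmic scale.

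\subsection{The rate function}

On $\Omega$, consider the measures $\nu=s^{-1}(1-\varphi_N+\eps^2\varphi_N)\,\mathrm dx$. They satisfy $\nu\ge e^{-2L}\,\mathrm dx$ and $\nu(\Omega)\le2|\Omega|$. The Rayleigh quotient of \eqref{EWP} is comparable to $\int|\E(\bu)|^2\,\mathrm d\nu/\int|\bu|^2\,\mathrm d\nu$.

We pass to a subsequence such that $I(B)=-\lim(2L)^{-1}\log\nu(B)\in[0,1]$ exists for every open ball $B$ that meets $\Ob$ and has rational center and radius. Then
\[
h(x)=\sup\{I(B):x\in B\}
\]
defines a lower semi-continuous function $h:\Ob\to[0,1]$. For continuous $\phi$, compact $K\subset\Ob$, and any neighborhood $U$ of $x\in\Ob$, we have
\begin{equation}\label{LAP}
\int_Ke^{2L\phi}\,\mathrm d\nu\le e^{2L\max_K(\phi-h)+o(L)},\qquad
\int_Ue^{2L\phi}\,\mathrm d\nu\ge e^{2L(\phi-h)(x)-o(L)} .
\end{equation}
For the first bound, cover $K$ by finitely many small balls that nearly realize the supremum defining $h$. For the second, use one small ball containing $x$.

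\subsection{Islands}

Put $h^\circ(p)=\liminf_{x\to p,\,x\ne p}h(x)$. We call $p\in\Ob\setminus\Gb$ an \emph{island} if $h(x)>h^\circ(p)$ for all $x\ne p$ near $p$. Rigid motions are the obvious low modes of an island. A very thin island may have too little rotational inertia for this, and we then use bending modes.

\begin{Lem}[Low modes of an island]\label{ISL}
In every neighborhood of an island there are $d_*$-dimensional spaces of fields in $H^1_D$, supported in that neighborhood, on which the Rayleigh quotient tends to zero uniformly.
\end{Lem}

\begin{proof}
Let $\chi$ be a cut-off at $(p,\delta)$ with $\delta<1$ small, and let $K$ be its shell. Choose $b$ with $h^\circ(p)<b<\min_Kh$. Infinitely many points of $B_\delta(p)$ satisfy $h<b$. Pick $d_*$ such points $x_\alpha$, and functions $f_\alpha\in C_c^\infty(B_\delta(p))$ with disjoint supports and $f_\alpha=1$ near $x_\alpha$. For an affine function $g$, let $\|g\|=|g(p)|+|\nabla g|$. For each member of the sequence, we distinguish two cases.

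Suppose first that $\int_{B_\delta(p)}g^2\,\mathrm d\nu\ge e^{-2Lb}\|g\|^2$ for all affine $g$. For a rigid motion $\br$, the strain of $\chi\br$ is supported in $K$. Its Rayleigh quotient is therefore at most $Ce^{2Lb}\nu(K)$, which tends to zero by \eqref{LAP}.

Otherwise, some $g$ with $\|g\|=1$ satisfies $\int_{B_\delta(p)}g^2\,\mathrm d\nu<e^{-2Lb}$. Since $e^{2Lb}\nu(B_\delta(p))\to\infty$, eventually $|g|\le\frac12$ somewhere in $B_\delta(p)$. This gives $|\nabla g|\ge\frac14$. The fields
\[
\bu_\alpha=f_\alpha\nabla g-g\nabla f_\alpha
\]
have disjoint supports, satisfy $\E(\bu_\alpha)=-gD^2f_\alpha$, and equal $\nabla g$ near $x_\alpha$. By \eqref{LAP}, their Rayleigh quotients are at most $e^{-2L(b-h(x_\alpha))+o(L)}$, which also tends to zero.
\end{proof}

\subsection{The eikonal inequality}

\begin{proof}[Proof of Theorem~\ref{UP}]
Let $P$ be the set of islands, and let $n$ be their number. Lemma~\ref{ISL} gives (a). To prove (b), suppose that $n<\infty$ and that $\lambda_k^\bphi\ge\omega^2L^2$ along a further subsequence, for some $k$ and $\omega>0$. We have to show that $T_n\le1/\omega$.

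Let $Z$ be the set of points $x\in\Ob\setminus\Gb$ with the following property: each neighborhood of $x$ eventually contains the support of some $\bu\in H^1_D$ with $Q^\bphi_{\omega L}(\bu)<0$. By the Courant--Fischer principle, $\#Z<k$. We claim that
\begin{equation}\label{CLAIM}
x_0\in\Ob\setminus\Gb,\quad \xi\in\partial^-h(x_0),\quad H(\xi)<\omega\qquad\Longrightarrow\qquad x_0\in Z.
\end{equation}
Given such $x_0$ and $\xi$, fix $\phi\in C^1$ with $\nabla\phi(x_0)=\xi$ such that $h-\phi$ has a strict local minimum, of value $0$, at $x_0$.

\emph{Step 1: Plane waves.} For each $(\A,\varrho)\in\M$ there is a pair $(\eta,z)$ with $\A[(\xi+\ii\eta)\odot z]<\omega^2\varrho|z|^2$. By compactness, finitely many pairs suffice for all of $\M$. The minimax theorem gives one convex combination of them that works for every material. Absorbing its coefficients into the vectors $z$, we obtain $c>0$ and finitely many $(\eta_\alpha,z_\alpha)$ with
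\begin{equation}\label{PW}
\sum_\alpha\Big(\A[(\xi+\ii\eta_\alpha)\odot z_\alpha]-\omega^2\varrho|z_\alpha|^2\Big)\le-2c\qquad\text{for all }(\A,\varrho)\in\M .
\end{equation}

\emph{Step 2: The claim holds if $h(x_0)<1$ or $\xi=0$.} Let $\chi$ be a cut-off at $(x_0,\delta)$ with shell $K$, and put
\[
\bu_\alpha=\chi\,e^{L(\phi+\ii\eta_\alpha\cdot x)}z_\alpha .
\]
For small $\delta$, inequality \eqref{PW} holds on $B_\delta(x_0)$ with $\nabla\phi$ in place of $\xi$ and with right-hand side $-c$. Hence
\[
\frac1{sL^2}\sum_\alpha Q^\bphi_{\omega L}(\bu_\alpha)\le-c\int_{B_\delta(x_0)}e^{2L\phi}\,\mathrm d\nu+C\int_Ke^{2L\phi}\,\mathrm d\nu+C\int_{B_\delta(x_0)}e^{2L(\phi-1)}\,\mathrm dx ,
\]
where the last term accounts for the void. By \eqref{LAP}, the first integral is at least $e^{-o(L)}$ and the second is exponentially small. If $h(x_0)<1$ and $\delta$ is small, the third is exponentially small as well. If $\xi=0$, we use a single pair $(0,z)$. Then \eqref{PW} also holds for $\p_N$, and the third term is absent. In both cases the sum is eventually negative, so the real or imaginary part of some $\bu_\alpha$ shows that $x_0\in Z$.

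\emph{Step 3: The claim holds if $h(x_0)=1$.} For $t>0$ and $y\le1$, let $g_t(y)=y-t\sqrt{1-y}$. As $t\to0$, the function $g_t\circ h-\phi$ has local minimum points $x_t\to x_0$. If $h(x_t)<1$, then
\[
\nabla\phi(x_t)/g_t'(h(x_t))\in\partial^-h(x_t).
\]
Since $g_t'\ge1$, this vector satisfies $H<\omega$ for small $t$. If $h(x_t)=1$, then $t\sqrt{1-h(x)}\le C|x-x_t|$ for $x\in\Ob$ near $x_t$, so $0\in\partial^-h(x_t)$. In either case Step~2 gives $x_t\in Z$. As $Z$ is finite, $x_0\in Z$. This proves \eqref{CLAIM}.

\emph{Step 4: Removal of the exceptional points.} Define $\tilde h=h^\circ$ on $Z$ and $\tilde h=h$ elsewhere. This function is lower semi-continuous with values in $[0,1]$. The set $O=\{H<\omega\}$ is open and star-shaped.

Let $p\in Z$. The set $O\cap\partial^-\tilde h(p)$ is closed in $O$, and we show that it is open. Suppose that $\tilde h-\phi$ has a strict local minimum at $p$ and that $\nabla\phi(p)\in O$. For small $v\in\R^d$, the function $\tilde h-\phi-v\cdot x$ has a local minimum close to $p$. By \eqref{CLAIM}, it is located at $p$ itself. Thus $\nabla\phi(p)+v\in\partial^-\tilde h(p)$.

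Consequently, $\partial^-\tilde h(p)$ either misses $O$ or contains $O$. In the second case, $\tilde h(x)\ge h^\circ(p)+c|x-p|$ near $p$, so $p$ is an island. Together with \eqref{CLAIM}, this shows that $\tilde h/\omega\in\mathcal A(\Gb\cup P)$. Therefore $T_n\le1/\omega$.
\end{proof}

\section{Construction of structures with prescribed eigenvalues}

\begin{Thm}[Attainability]\label{LOW}
Let $(\eps,\bm)$ be light and $(\omega_k)\in\mathcal S$. Then there are $\bphi\in\mathcal G^\bm$ with
\[
(\lambda_k^\bphi)^{1/2}/L\to\omega_k\quad\text{for all }k,\qquad E^\eps(\bphi)=O(s/\eps).
\]
\end{Thm}

Since $Q^\p_\tau[a]$ is linear in $a$, we can build the structure as a sum of parts and estimate each part separately. The next three lemmas provide these parts.

\subsection{A weighted Korn inequality}

\begin{Lem}[Exponential weights]\label{KORN}
There are $c_0,C_0>0$, depending only on $\Omega$, such that the following holds for every non-empty compact $A\subset\Ob$ and all $t\ge t_0(A)$, with $w=e^{-t\ds_A}$.
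\begin{itemize}
\item[(a)] Every $\bu\in H^1_D$ satisfies
\[
\int_\Omega w|\bu|^2\le\frac{C_0}{t^2}\int_\Omega w|\E(\bu)|^2+C_0\int_{\{\ds_A<c_0/t\}}|\bu|^2 .
\]
\item[(b)] Let $A=A_D\cup P$, with $A_D\subset\Gamma_D$ compact and $P$ finite. Let $V_P\subset H^1_D$ consist of the fields orthogonal to all rigid motions in $L^2(\Omega\cap B_{c_0/t}(p))$ for each $p\in P$. For $\bu\in V_P$, the last term in (a) can be omitted.
\item[(c)] Let $A\subset\Gamma_D$, $B_{6r}(y)\subset\Omega$ and $rt\le1$. Then (a) holds without its last term for the weight $w\min\{1,(|x-y|/r-3)_+\}$.
\end{itemize}
\end{Lem}

\begin{proof}
(a) For small $r$ and $i\ge1$, let $U_i=\{x\in\Omega:\ds_A(x)<ir\}$. Given $x\in U_{i+1}$, a shortest path to $A$ contains a point $y$ with $\ds_A(y)\le(i-1)r$ and $|x-y|\le2r$. Thus $U_i\cap B_{3r}(x)$ contains $\Omega\cap B_{r/K_0}(y)$ and has measure at least $cr^d$. By (G2) and the comparison of norms for affine functions,
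\[
\int_{\Omega\cap B_{3r}(x)}|\bu|^2\le C\int_{U_i\cap B_{3r}(x)}|\bu|^2+Cr^2\int_{\Omega\cap B_{3K_0r}(x)}|\E(\bu)|^2 .
\]
Summing over a maximal $r$-separated subset of $U_{i+1}$ gives
\[
\int_{U_{i+1}}|\bu|^2\le C_1\int_{U_i}|\bu|^2+C_1r^2\int_{U_{i+i_0}}|\E(\bu)|^2,
\]
where $C_1\ge1$ and $i_0$ depend only on $\Omega$. Multiply by $(2C_1)^{-i-1}$, sum over $i$, and absorb the first term on the right. With $c_0=\log(2C_1)$ and $r=c_0/t$, the function $\sum_i(2C_1)^{-i}\mathbf 1_{U_i}$ is comparable to $w$. This proves (a).

(b) We have to estimate $\int_{U_1}|\bu|^2$. On $\Omega\cap B_r(p)$, $p\in P$, we use (G2) and the orthogonality. The rest of $U_1$ is covered by balls $B_{2r}(x)$ with $r$-separated centers $x\in A_D$. For small $r$, the extension of $\bu$ by zero lies in $H^1(B_{2r}(x))$ and vanishes on a fixed fraction of this ball. The Korn--Poincar\'e inequality on the ball therefore holds with no rigid motion subtracted. By bounded overlap,
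\[
\int_{U_1}|\bu|^2\le Cr^2\int_{\{\ds_A<Cr\}}|\E(\bu)|^2\le Cr^2\int_\Omega w|\E(\bu)|^2 .
\]

(c) Let $\sigma\in[3,4]$. Redefine $\bu$ inside $B_{\sigma r}(y)$ by extending it from $B_{3\sigma r/2}(y)\setminus B_{\sigma r}(y)$. By Korn's inequality modulo rigid motions, we can arrange that the $L^2$-norm of the new strain is bounded by $C$ times that of $\E(\bu)$ on this annulus. On $B_{6r}(y)$, the weight $w$ varies by a factor at most $e^{12}$. Hence (b), applied to the new field, gives the inequality for the weight $w\mathbf 1_{\Omega\setminus B_{\sigma r}(y)}$. Now integrate over $\sigma$.
\end{proof}

Fix a definite material $\p_0\in\M$. We apply the lemma with $t=2\kappa\tau$ and write
\[
w_A=e^{-2\kappa\tau\ds_A}.
\]
We fix $\kappa$, independently of $A$, so large that for $\p\in\{\p_0,\dots,\p_{N-1}\}$ and large $\tau$
\begin{equation}\label{CRUDE}
Q^\p_\tau[w_A](\bu)\ge\tau^2\int_\Omega w_A|\bu|^2-C\tau^2\int_{\{\ds_A<C/\tau\}}|\bu|^2 .
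\end{equation}
In the situations (b) and (c), the corresponding inequality holds without the last term. The space $V_P$ depends only on $P$ and $\tau$, and its codimension is at most $d_*\#P$.

\subsection{Weights with the optimal decay}

The weights $w_A$ decay too fast to give the sharp constant. In the next proof they are needed only near $\Gamma_D\cup P$ and in a thin boundary layer.

\begin{Lem}[The supporting structure]\label{SUP}
Let $P\subset\Ob$ be finite and $T>T(\Gb\cup P)$. There are $\beta>0$ and finitely many $\q_\alpha\in\M$ with the following property. For all large $\tau$ there are weights $a_\alpha\ge0$ with $\|a_\alpha\|_{W^{1,\infty}(\Omega)}\le e^{-\beta\tau}$, $\sum_\alpha a_\alpha>0$ on $\Ob$, and
\[
\sum_\alpha Q_\tau^{\q_\alpha}[a_\alpha](\bu)\ge e^{-2\tau T}\int_\Omega|\bu|^2\qquad\text{for all }\bu\in V_P .
\]
\end{Lem}

\begin{proof}
\emph{Step 1: Regularization.} Let $S=\Gb\cup P$. Take an element of $\mathcal A(S)$ with supremum below $T$, and let $h$ be its multiple by a factor slightly larger than $1$. Put $M=\sup h<T$ and $\beta=(T-M)/4$. Choose a finite set $A$ with $P\subset A\subset\Gamma_D\cup P$ and $\kappa\ds_A\le\beta/2$ on $S$. Choose also a finite set $A'\subset\Omega$ with $\kappa\ds_{A'}\le\beta$ on $\Ob$.

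With $\Phi$ as in (G3), define $\hat h=h\circ\Phi^{-1}$ on the compact set $\Omega'=\Phi(\Ob)\subset\Omega$. If $\Phi$ is close enough to the identity, then $A'$ lies in the interior of $\Omega'$ and $\kappa\ds_A\le3\beta/4$ on $\Phi(S)$. By the chain rule, we can also ensure that $H>1$ on $\partial^-\hat h(y)$ for all $y\in\Omega'\setminus\Phi(S)$. For $\sigma>0$, set
\[
g(x)=\min_{y\in\Omega'}\Big(\hat h(y)+\frac{|x-y|^2}{2\sigma}\Big),\qquad F=\{x\in\Ob:g(x)\le\kappa\ds_A(x)-\beta\}.
\]
The function $g$ is continuous and non-negative, and $g\le M$ on $\Omega'$.

Let $x_0\in F$, and let $y$ realize the minimum for $x_0$. Then $\kappa\ds_A(x_0)\ge\beta$ and $|x_0-y|\le C\sqrt\sigma$. We fix $\sigma$ so small that this forces $x_0\in\Omega$ and $y\notin\Phi(S)$. The vector $\xi=(x_0-y)/\sigma$ lies in $\partial^-\hat h(y)$. Hence $H_\q(\xi)>1$ for some $\q=(\A,\varrho)\in\M$.

\emph{Step 2: A local weight.} For small $\delta>0$, put
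\[
\phi(x)=\hat h(y)+\frac{|x-y|^2}{2\sigma}+|x-x_0|^2-\delta^2 .
\]
Then $\nabla\phi(x_0)=\xi$ and $\phi\ge-\beta$. Moreover, $\phi\ge g$ outside $B_\delta(x_0)$, while $\phi<g$ on an open neighborhood $U\subset B_\delta(x_0)$ of $x_0$. Let $\chi$ be a cut-off at $(x_0,\delta)$ supported in $\Omega$. For $\bv=\chi e^{-\tau\phi}\bu$, we have
\[
\chi e^{-\tau\phi}\E(\bu)=\big(\E(\bv)+\tau\xi\odot\bv\big)+\tau(\nabla\phi-\xi)\odot\bv-e^{-\tau\phi}\nabla\chi\odot\bu .
\]
Plancherel's theorem and \eqref{HAM} give
\[
\int\A[\E(\bv)+\tau\xi\odot\bv]\ge\tau^2H_\q(\xi)^2\varrho\int|\bv|^2 .
\]
Take $\delta$ so small that $|\nabla\phi-\xi|$ is small compared with $H_\q(\xi)-1$ on $B_{2\delta}(x_0)$. Since $\phi\ge g$ wherever $\nabla\chi\ne0$, Young's inequality yields
\[
Q^\q_\tau[\chi^2e^{-2\tau\phi}](\bu)\ge c\tau^2\int_Ue^{-2\tau g}|\bu|^2-C\int_\Omega e^{-2\tau g}|\bu|^2,
\]
with $c,C>0$ independent of $\tau$.

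\emph{Step 3: Summation.} Cover the compact set $F$ by finitely many such sets $U$, and add the corresponding forms. Add the weight $e^{2\tau\beta}w_A$ with material $\p_0$. This weight exceeds $e^{-2\tau g}$ outside $F$. By \eqref{CRUDE} in situation (b), for $\bu\in V_P$ and large $\tau$ the sum is at least
\[
(c\tau^2-C)\int_\Omega e^{-2\tau g}|\bu|^2\ge e^{-2\tau M}\int_{\Omega'}|\bu|^2 .
\]
Next add $e^{-2\tau(M+\beta)}w_{A'}$, again with material $\p_0$. Its error term in \eqref{CRUDE} is supported in $\Omega'$ and is absorbed by the last bound. The total is then at least $e^{-2\tau(M+2\beta)}\int_\Omega|\bu|^2$. All weights are $O(\tau e^{2\tau\beta})$ in $W^{1,\infty}$. Multiplying them by $e^{-4\tau\beta}$ completes the proof.
\end{proof}

\subsection{A resonator with one low mode}

A heavy block produces $d_*$ low modes. To insert eigenvalues one at a time, we mount the block on two thin parallel plates, so that it moves easily in only one direction. This is the parallel flexure of mechanical engineering.

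\begin{Lem}[The resonator]\label{RES}
Let $q\in\Gamma_D$, $\vartheta\in(0,1)$ and $w=w_{\{q\}}$. For all large $\tau$ there is a Lipschitz weight $b$ with $cw\le b\le Cw$ and $|\nabla b|\le C\tau$ such that:
\begin{itemize}
\item[(a)] the first two eigenvalues on $H^1_D$ for the coefficients $(b\C_1,b\varrho_1)$ satisfy $\mu_1=\vartheta^2\tau^2$ and $\mu_2\ge\tau^2$;
\item[(b)] for each fixed $\delta>0$, some field in $H^1_D$ supported in $B_{2\delta}(q)$ has Rayleigh quotient $\vartheta^2\tau^2+O(\tau)$ for these coefficients.
\end{itemize}
The constants $c,C>0$ do not depend on $\tau$.
\end{Lem}

\begin{proof}
\emph{Step 1: A reference cell.} Write $x=(x',x_d)$ and $\bu=(\bu',u_d)$. Let $\Theta_i=\int_i^{i+1}\mathbf 1_{B_\sigma}\,\mathrm d\sigma$ and $W=B_6\setminus B_4$. For $0<t<1/8$ and $M\ge t^{-2}$, put
\[
\pi(x_d)=t^{-2}\sum_\pm\big(1-|x_d\pm\tfrac14|/t\big)_+,\qquad b_0=(1+\pi)\Theta_5+M\Theta_1 .
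\]
In this step, dependence of constants on $t$ or $M$ is shown by subscripts.

Take $f\in C_c^\infty(B_3)$ with $f=1$ on $B_2$ and $\partial_df=0$ for $|x_d|<1$. Take a smooth $g$ with $g(x_d)=x_d\pm\frac14$ for $|x_d\pm\frac14|<\frac18$. The field $\bu_0=(-g\nabla'f,f)$ is constant on $B_2$, and its strain is $O(t)$ on the support of $\pi$. Hence
\begin{equation}\label{SOFT}
\int b_0|\E(\bu_0)|^2\le C,\qquad\int b_0|\bu_0|^2\ge M|B_1| .
\end{equation}

Now let $\bu\in H^1(B_6;\R^d)$ satisfy $\int_{B_1}u_d=0$, and put $X=\int b_0|\E(\bu)|^2$. Let $\br$ be the $L^2(B_1)$-projection of $\bu$ onto the rigid motions, so that $r_d(0)=0$. The Korn--Poincar\'e inequality on $B_\sigma$, integrated over $\sigma\in[1,2]$, gives
\[
M\int\Theta_1|\bu-\br|^2\le CX .
\]
For $i<d$, the weight $\pi$ is constant along lines parallel to $e_i$. Integrating $\partial_iu_i=\E(\bu)_{ii}$ along these lines gives
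\[
\int_{B_1}\pi|\bu'|^2\le CX+C_t\int_W|\bu|^2 .
\]
A rigid motion vanishes if $r_d(0)=0$ and $\br'=0$ on both disks $\{|x'|<\frac12,\ x_d=\pm\frac14\}$. Each plate of $\pi$ has integral $1/t$. By Jensen's inequality, the last two estimates and $\pi\le M$,
\[
\int_{B_2}|\br|^2\le Ct\int_{B_1}\pi|\br'|^2\le CtX+C_t\int_W|\bu|^2 .
\]
Finally, $\int(1+\pi)\Theta_5|\bu|^2\le C_t(X+\int_W|\bu|^2)$ by the Korn--Poincar\'e inequality on $B_5$. For $M$ large in terms of $t$, these bounds combine to
\begin{equation}\label{STIFF}
\varrho_1\int b_0|\bu|^2\le C_2tM\int b_0\,\C_1[\E(\bu)]+C_{t,M}\int_W|\bu|^2 ,
\end{equation}
where $C_2$ is independent of $t$ and $M$.

\emph{Step 2: Attaching and tuning the cell.} Let $r=(C_2tM)^{-1/2}\tau^{-1}$. By the interior cone property, there is $y$ with $B_{6r}(y)\subset\Omega$ and $|y-q|\le Cr$. A tilde denotes composition with $x\mapsto(x-y)/r$. By \eqref{SOFT}, the Rayleigh quotient of $\tilde\bu_0$ for the weight $\tilde b_0$ is at most $Ct\tau^2$. We fix $t$ so that this is less than $\vartheta^2\tau^2$. We then fix $M$ so large that \eqref{STIFF} holds and $2\kappa\tau r\le1$. Define
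\[
b=(1-\tilde\Theta_3)w+\sigma\tilde b_0+\theta w,\qquad \sigma>0,\quad\theta\ge0 .
\]
By \eqref{STIFF}, we have $Q_\tau^{\p_1}[\tilde b_0](\bu)\ge-C\tau^2\int_{y+rW}|\bu|^2$ on a hyperplane of $H^1_D$. Moreover, $w\ge c$ on $B_{6r}(y)$. By \eqref{CRUDE} in situation (c), we can fix $\sigma$, independently of $\tau$, so that $Q^{\p_1}_\tau[b]\ge0$ on this hyperplane. Thus $\mu_2\ge\tau^2$ for every $\theta\ge0$.

For $\theta=0$, the field $\tilde\bu_0$ shows that $\mu_1<\vartheta^2\tau^2$. For some $\theta_1$ independent of $\tau$, we have $\theta_1w\ge\sigma\varrho_1\tilde b_0$. Then \eqref{CRUDE} gives $\mu_1\ge\tau^2$ for $\theta=\theta_1$. By continuity, some $\theta\in(0,\theta_1)$ gives (a). The stated bounds on $b$ follow from its definition.

\emph{Step 3: Localization.} Let $\bu$ be a first eigenfunction with $\int b\varrho_1|\bu|^2=1$. Then
\[
-(1-\vartheta^2)\tau^2=Q_\tau^{\p_1}[b](\bu)\ge Q_\tau^{\p_1}[\sigma\tilde b_0](\bu)\ge-\tau^2\int_{B_{6r}(y)}b\varrho_1|\bu|^2 .
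\]
For a cut-off $\chi$ at $(q,\delta)$ and large $\tau$, it follows that $\int b\varrho_1|\chi\bu|^2\ge1-\vartheta^2$. Testing the eigenvalue equation with $\chi^2\bu$ yields
\[
\int b\,\C_1[\E(\chi\bu)]=\vartheta^2\tau^2\int b\varrho_1|\chi\bu|^2+O(\tau).
\]
This proves (b).
\end{proof}

\subsection{Assembly of the phase-field}

\begin{proof}[Proof of Theorem~\ref{LOW}]
Let $n$ be as in \eqref{SET}. Fix $T>T_n$, $l\in\N$ and $0<\vartheta_1\le\dots\le\vartheta_l<1$, and put $\tau=L/T$. By a diagonal argument, it suffices to find $\bphi\in\mathcal G^\bm$ with
\begin{equation}\label{GOAL}
\lambda^\bphi_k\to0\quad(k\le nd_*),\qquad\lambda^\bphi_{nd_*+\alpha}/\tau^2\to\vartheta_\alpha^2\quad(1\le\alpha\le l),
\end{equation}
and with $\limsup\eps E^\eps(\bphi)/s$ bounded in terms of $\psi$ and $\Omega$ only.

Choose a set $P\subset\Ob\setminus\Gb$ of exactly $n$ points and a number $T'$ with $T(\Gb\cup P)<T'<T$. Apply Lemma~\ref{SUP} with $T'$. By linearity, we may assume that its materials are $\p_1,\dots,\p_{N-1}$, with weights $a_i=O(e^{-\beta\tau})$ in $W^{1,\infty}$. Choose distinct points $q_\alpha\in\Gamma_D$, and let $b_\alpha$ be the weight of Lemma~\ref{RES} for $(q_\alpha,\vartheta_\alpha)$. Let $A_D\subset\Gamma_D\setminus\{q_1,\dots,q_l\}$ be compact with non-empty relative interior, and put $A=A_D\cup P$. Define
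\[
\varphi_i=sa_i+\delta_{i1}\,s\sum_\alpha b_\alpha+c_iw_A\quad(i<N),\qquad\varphi_N=1-\sum_{i<N}\varphi_i ,
\]
where $c_i$ is determined by $\fint\varphi_i=m_i$.

The integrals of $a_i$ and $b_\alpha$ tend to zero, and $c/\tau\le\int w_A\le|\Omega|$. Since the parameters are light, $cs\le c_i\le Cs\tau\to0$. Thus eventually $\bphi\in\mathcal G^\bm$. The Lipschitz continuity of $\psi$ gives $\int\psi(\bphi)\le C(\psi,\Omega)s$. Also $|\nabla\bphi|\le Cs\tau^2$, so that $\eps\int|\nabla\bphi|^2=o(s/\eps)$ because $\eps^2\tau^4\to0$. This is the required energy bound.

We next bound the eigenvalues from below. Since $\eps^2=se^{-2\tau T}$, we have $\eps^2\tau^2\varrho_N\le se^{-2\tau T'}$ for large $\tau$. By Lemma~\ref{SUP} and \eqref{CRUDE}, the part of $Q^\bphi_\tau$ that does not involve the resonators is non-negative on $V_P$. This remains true when the frequency in the form is lowered to $\vartheta_\alpha\tau$. At that frequency, the form of $b_{\alpha'}$ is non-negative everywhere if $\alpha'\ge\alpha$, and on a hyperplane if $\alpha'<\alpha$. Counting codimensions gives
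\[
\lambda^\bphi_{nd_*+\alpha}\ge\vartheta_\alpha^2\tau^2 .
\]

For the upper bounds, fix a small $\delta>0$. On $\Omega\cap B_{2\delta}(q_\alpha)$, we have $sb_\alpha\ge cse^{-C\delta\tau}$. All other weights, including the void, are $O(se^{-c'\tau})$ there, with $c'>0$ independent of small $\delta$. Lemma~\ref{RES}(b) therefore provides a field in this ball whose Rayleigh quotient for $\bphi$ is $(\vartheta_\alpha^2+o(1))\tau^2$.

For $p\in P$, let $\chi$ be a cut-off at $(p,\delta)$. All weights are $O(se^{-c\tau})$ on its shell, while $\varphi_1\ge cs$ on $\Omega\cap B_{1/\tau}(p)$. For every rigid motion $\br\ne0$, the Rayleigh quotient of $\chi\br$ is thus $O(\tau^{d+2}e^{-c\tau})$. The $n+l$ balls used here are disjoint, so the Courant--Fischer principle completes the proof of \eqref{GOAL}.
\end{proof}

\section{Eigenvalue optimization}

Theorems~\ref{UP} and~\ref{LOW} together answer the question of the introduction.

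\begin{Thm}[The attainable spectra and the limit problem]\label{MAIN}
Let $(\eps,\bm)$ be light.
\begin{itemize}
\item[(a)] For any $\bphi\in\mathcal G^\bm$, a subsequence of the rescaled spectra $\big((\lambda^\bphi_k)^{1/2}/L\big)_k$ converges componentwise to an element of $\mathcal S$. Every element of $\mathcal S$ is such a limit.
\item[(b)] Let $\Psi:[0,\infty)^l\to\R$ be continuous, and let $\gamma\ge0$ satisfy $\gamma s/\eps\to0$. Then
\[
\inf_{\bphi\in\mathcal G^\bm}\Big\{\Psi\Big(\frac{\lambda_{i_1}^\bphi}{L^2},\dots,\frac{\lambda_{i_l}^\bphi}{L^2}\Big)+\gamma E^\eps(\bphi)\Big\}\longrightarrow\min_{\omega\in\mathcal S}\Psi(\omega_{i_1}^2,\dots,\omega_{i_l}^2).
\]
The rescaled spectra of almost minimizers accumulate only at minimizers of the right-hand side.
\end{itemize}
\end{Thm}

\begin{proof}
Part (a) follows from the two theorems and a diagonal extraction. In (b), Theorem~\ref{LOW} bounds the limit superior by the value at any $\omega\in\mathcal S$. Conversely, apply (a) to almost minimizers and use $E^\eps\ge0$. This gives the opposite inequality and shows that every accumulation point is a minimizer.
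\end{proof}

No monotonicity of $\Psi$ is required. The hypotheses hold, for instance, if $s=\eps^{3/2}$, the solids have fixed proportions, and $\gamma$ is fixed.

\begin{Cor}[Maximal eigenvalues]\label{CMAX}
Let $k\in\N$ and $n=\lfloor(k-1)/d_*\rfloor$. For light parameters, and as $\eps\to0$, respectively,
\[
\frac1{L^2}\sup_{\bphi\in\mathcal G^\bm}\lambda_k^\bphi\to\frac1{T_n^2},\qquad\frac1{|\log\eps|^2}\sup_{\bphi\in\mathcal G}\lambda_k^\bphi\to\frac1{T_n^2}.
\]
Every sequence that attains one of these limits satisfies $\lambda_{k'}^\bphi/\lambda_k^\bphi\to1$ for all $k'>k$. If $n\ge1$ and $T_n<T_{n-1}$, it also satisfies $\lambda^\bphi_{nd_*}\to0$.
\end{Cor}

\begin{proof}
The first limit follows from $\max_{\mathcal S}\omega_k=1/T_n$. For the second, use Theorem~\ref{UP} with $s=1$ and Theorem~\ref{LOW} with $s=|\log\eps|^{-2}$.

Now apply Theorem~\ref{UP} to any subsequence of a sequence attaining the limit, and call its index $n'$. Since $\lambda_k^\bphi\to\infty$, we have $n'\le n$. Part (b) of that theorem then gives $T_{n'}=T_n$ and bounds all higher eigenvalues by the same limit. If $T_n<T_{n-1}$, then $n'=n$, and part (a) applies.
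\end{proof}

With Lemmas~\ref{COV} and~\ref{ISO}, this proves \eqref{MAX}. The corollary also bears on the simplicity hypothesis in \cite[Thm.~6.2]{GHK}: the relative gap above a maximized eigenvalue always closes in this regime.

\begin{Rem}[The role of the volume fraction]
Some smallness of $s$ is necessary for Theorem~\ref{LOW}. Indeed, for $\bphi\in\mathcal G^\bm$ and $\eps^2\le s$,
\[
\lambda_k^\bphi\le Ck^3s^{-2}.
\]
To see this, note that half of the solid lies at distance at least $cs$ from $\partial\Omega$. Divide this part into $3k$ equal amounts by parallel hyperplanes. The resulting slabs have width at least $cs/k$. Each consecutive triple supports a field in $H^1_0$ with gradient $O(k/s)$ that equals a unit vector on the middle amount. These $k$ fields give the bound.

Hence all rescaled spectra tend to zero if $sL\to\infty$. We do not determine the limit set when $sL$ stays of order one, nor the limit problem when the Ginzburg--Landau term remains relevant.
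\end{Rem}

\begin{Rem}[The Neumann Laplacian]\label{NEU}
The introduction of \cite{GHK} also considers $-\nabla\cdot(a\nabla u)=\lambda au$ with Neumann conditions and $\delta\le a\le1$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots$. For $k\ge2$,
\[
\sup_{\delta\le a\le1}\lambda_k\sim\frac{|\log\delta|^2}{4R_{k-1}^2}\qquad\text{as }\delta\to0,
\]
where $R_n$ is computed with $\Gamma_D=\emptyset$. The proofs of Theorem~\ref{UP} and Lemma~\ref{SUP} apply with $\nabla$ in place of $\E$ and constants in place of rigid motions. We take $d_*=1$, $H=|\cdot|$, $s=1$ and $\eps^2=\delta$. In Lemma~\ref{ISL}, the cut-off itself is the low mode. We have $T_0=\infty$, because $0$ is a subgradient at a minimum point and so $\mathcal A(\emptyset)$ is empty. For the lower bound, take $a=\delta+\sum_\alpha a_\alpha$.
\end{Rem}

\section{Designs without intermediate phases}

The structures of Section~5 use intermediate values of $\bphi$. We now show that the logarithmic law and the blocks of length $d_*$ persist without them, although the constant changes.

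Let $N=2$. For measurable $E\subset\Omega$, write $\lambda_k^E$ for the eigenvalues of $\bphi=(\mathbf 1_E,1-\mathbf 1_E)$. A thin plate with unit normal $e$ has stiffness
\[
\C^e[\mathcal B]=\min_z\C_1[\mathcal B+e\odot z].
\]
Put $\M^\sharp=\operatorname{conv}\{(\C^e,\varrho_1):|e|=1\}$. This set is compact. It contains a definite material, namely the average over all $e$, since $\C^e[\mathcal B]=0$ implies $\mathcal Bv\cdot v=0$ for $v\perp e$. Let $H^\sharp$ and $T_n^\sharp$ be the corresponding Hamiltonian and travel times. Superpositions of plates are familiar from the optimization of highly porous structures \cite{BK}.

\begin{Thm}[Maximal eigenvalues of sharp designs]
For $k\in\N$ and $n=\lfloor(k-1)/d_*\rfloor$,
\[
\lim_{\eps\to0}\frac1{|\log\eps|^2}\sup_{E\subset\Omega}\lambda_k^E=\frac1{(T_n^\sharp)^2}.
\]
If $d=2$ and the solid is isotropic, then $T_n^\sharp=R_n/c_\sharp$ with $\varrho_1c_\sharp^2=\mu(\mu+\ell)/(2\mu+\ell)$.
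\end{Thm}

\begin{proof}
\emph{Step 1: The upper bound.} We repeat the proof of Theorem~\ref{UP} with $s=1$ and $\M^\sharp$. Only the case $h(x_0)<1$, $\xi\ne0$ of its Step~2 needs a new argument. If $h(x_0)=0$, then $0\in\partial^-h(x_0)$, and that case is already covered. So let $0<h(x_0)<1$. We add a corrector of Hashin--Shtrikman type to the test fields.

For small $\delta$, put $f=\mathbf 1_{E\cap B_\delta(x_0)}e^{L\phi}$, and let $\|\cdot\|$ be the norm of $L^2(\R^d)$. By \eqref{LAP}, the quantities
\[
|E\cap B_\delta(x_0)|,\qquad\int_{E\cap K}e^{2L\phi},\qquad\eps^2\int_{B_{2\delta}(x_0)}e^{2L\phi}
\]
are exponentially small, while $\|f\|\ge e^{-o(L)}$. In particular, the unitary Fourier transform satisfies
\[
\int_{|y|\le L^2}|\hat f|^2\le CL^{2d}|E\cap B_\delta(x_0)|\,\|f\|^2=o(\|f\|^2).
\]
Let $\mathcal B_\alpha=(\xi+\ii\eta_\alpha)\odot z_\alpha$, and let $\zeta_\alpha(e)$ realize the minimum defining $\C^e[\mathcal B_\alpha]$. Set
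\[
\hat\bv_\alpha(y)=\mathbf 1_{\{|y|>L^2\}}\frac{\hat f(y)}{\ii|y|}\,\zeta_\alpha\Big(\frac y{|y|}\Big),\qquad
\bu_\alpha=\chi e^{\ii L\eta_\alpha\cdot x}\big(e^{L\phi}z_\alpha+L\bv_\alpha\big).
\]
Then $L^2\|\bv_\alpha\|+\|\E(\bv_\alpha)\|\le C\|f\|$. Let $\beta=\sup_{B_\delta(x_0)}|\nabla\phi-\xi|$. Up to errors of norm $(C\beta+o(1))\|f\|$ in $L^2(E)$, we have
\[
e^{-\ii L\eta_\alpha\cdot x}\bu_\alpha=fz_\alpha,\qquad L^{-1}e^{-\ii L\eta_\alpha\cdot x}\E(\bu_\alpha)=\chi\big(f\mathcal B_\alpha+\E(\bv_\alpha)\big).
\]
The elastic energy in the void is $o(L^2\|f\|^2)$. We extend the energy integral of the solid to $\R^d$ and use Plancherel's theorem. This gives
\[
\frac1{L^2}\sum_\alpha Q^\bphi_{\omega L}(\bu_\alpha)\le\int|\hat f(y)|^2\sum_\alpha\big(\C^{y/|y|}[\mathcal B_\alpha]-\omega^2\varrho_1|z_\alpha|^2\big)\,\mathrm dy+(C\beta+o(1))\|f\|^2 .
\]
By \eqref{PW}, the right-hand side is eventually negative if $\delta$ is small. So Theorem~\ref{UP} holds for sharp designs with $T_n^\sharp$ in place of $T_n$, and the upper bound follows.

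\emph{Step 2: The lower bound.} Let $T>T'>T_n^\sharp$ and $\tau=|\log\eps|/T$. Apply Lemma~\ref{SUP} with $\M^\sharp$, $T'$ and a suitable set $P$ of at most $n$ points. By linearity, its materials may be taken as $(\C^{e_\alpha},\varrho_1)$. Put $a=\sum_\alpha a_\alpha$, so that $0<a<1$, and
\[
\Pi=\sum_\alpha a_\alpha\big(\mathrm{Id}-\C_1^{-1/2}\C^{e_\alpha}\C_1^{-1/2}\big),\qquad0\le\Pi\le a\,\mathrm{Id}.
\]
We use the following classical results on sequential laminates \cite{FM,Allaire,AAJ}. For fixed $\eps$ with $\eps^2\C_2<\C_1$, there are sets $E_j$ with $\mathbf 1_{E_j}\overset*\rightharpoonup a$ whose tensors $H$-converge to the tensor $\C^*$ given by
\[
(1-a)(\C_1-\C^*)^{-1}=(\C_1-\eps^2\C_2)^{-1}-\C_1^{-1/2}\Pi\,\C_1^{-1/2}.
\]
Their eigenvalues converge to those for $\C^*$ and the density $a\varrho_1+(1-a)\eps^2\varrho_2$.

Since $(\C_1-\eps^2\C_2)^{-1}\ge\C_1^{-1}$, the formula implies
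\[
\C_1^{-1/2}\C^*\C_1^{-1/2}\ge(a\,\mathrm{Id}-\Pi)(\mathrm{Id}-\Pi)^{-1}\ge a\,\mathrm{Id}-\Pi .
\]
That is, $\C^*\ge\sum_\alpha a_\alpha\C^{e_\alpha}$. For small $\eps$ we also have $\eps^2\tau^2\varrho_2\le e^{-2\tau T'}$. The homogenized form at frequency $\tau$ is therefore non-negative on $V_P$. Hence $\sup_E\lambda_k^E\ge\tau^2$.

\emph{Step 3: The planar isotropic case.} Here $\C^e[\mathcal B]=Y|\mathcal Bv\cdot v|^2$, where $v=e^\perp$ and $Y=4\mu(\mu+\ell)/(2\mu+\ell)$. Let $|\xi|=1$. For $\eta=0$ and $z=\xi^\perp$, every plate gives the value $Y(\xi\cdot v)^2(\xi^\perp\cdot v)^2\le Y/4$. Conversely, take the equal mixture of the two plates whose directions $v_\pm$ make angles $\pm\pi/4$ with $\xi$. It gives
\[
\frac Y2\sum_\pm|(\xi+\ii\eta)\cdot v_\pm|^2|z\cdot v_\pm|^2\ge\frac Y4|z|^2 .
\]
Thus $\varrho_1H^\sharp(\xi)^2=Y/4$, and Lemma~\ref{COV} completes the proof.
\end{proof}

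For a planar isotropic solid with $\ell\ge-\mu/5$, intermediate phases therefore raise every maximal eigenvalue by the same asymptotic factor $(2\mu+\ell)/(\mu+\ell)$, whatever the design domain.

\end{document}
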